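# Geodesic Pinning: One Almost-Linear Pass Is as Expressive as Fixed-Depth Labeling on Nowhere Dense Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling methods strengthen a Graph Neural Network (GNN) by marking the target nodes and running the network again for every target. Geodesic GNN was proposed to obtain this benefit from a single run. We ask on which graphs a single run can have the full distinguishing power of labeling. For each fixed $q$, we construct a deterministic, permutation-equivariant encoder and decoder that are at least as expressive as counting logic of quantifier rank $q$, under every labeling of the nodes. This covers labeling, subgraph and higher-order GNNs of fixed depth and order. On every nowhere dense graph class and for every $\epsilon>0$, the encoder takes time $O(n^{1+\epsilon})$, and a query that labels $k\ge1$ nodes takes time $O(kn^{\epsilon})$.

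We also prove a converse for equivariant networks that store sparse tensors on node tuples. On every subgraph-closed class that is not nowhere dense, they need nearly quadratic memory to match single-node labeling of sufficiently large constant depth. The same holds on 4-regular graphs if the depth may grow as $\log^2 n$. In this model, nowhere denseness is the exact boundary, among subgraph-closed classes, for replacing fixed-depth labeling by one cheap pass.

## 1 Introduction

A message passing GNN computes all node embeddings in one linear-time run, but its distinguishing power is bounded by the 1-dimensional Weisfeiler-Lehman (1-WL) test [2, 3]. There are two standard remedies. Higher-order GNNs keep a state for every node tuple [3, 4]. Labeling methods mark the target nodes and repeat the run for each target [5–8]. Both are expensive even on very sparse graphs. If a graph has one node adjacent to all others, every 2-hop subgraph is the whole graph, and labeling each node in turn takes quadratic time.

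Kong, Chen and Zhang [1] asked whether the conditional information that labels provide can be recovered after a single run. Their Geodesic GNN (GDGNN) pools precomputed embeddings on the shortest paths between the targets. They proved that it is stronger than 1-WL, and found it competitive with labeling in experiments. This leaves the underlying question open: *when can one near-linear pass, followed by cheap queries, be as expressive as labeling itself?*

We answer this question for networks of fixed depth. The answer is given by *nowhere dense* graph classes. These include planar graphs, graphs excluding a fixed minor, graphs of bounded degree, and all classes of bounded expansion. They allow nodes of arbitrarily high degree.

We introduce the Geodesic Pinning Network (GPN). It covers the graph by clusters of small radius, removes a few nodes from each cluster, and recurses. The removed nodes are selected by mean pooling over the vertical geodesics of [1]. One pass over the recursion tree then serves every query. We prove three results.

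- **Expressiveness.** On all graphs, GPN with parameter $q$ distinguishes whatever a model with $q$ nested aggregations can distinguish, under any labeling (Theorem 1).
- **Efficiency.** For fixed $q$, on any nowhere dense class, the pass takes time $O(n^{1+\epsilon})$ and a link query takes time $O(n^\epsilon)$. Thus the depth and order of the model being matched affect only the constant factors (Theorem 2).
- **Optimality.** For equivariant networks on node tuples, this fails on every other subgraph-closed class. There, one run per node is essentially optimal. It also fails on bounded-degree graphs at polylogarithmic depth (Theorem 3).

These statements concern distinguishing power. GPN does not evaluate a given trained network.

## 2 Preliminaries

Graphs $G=(V,E)$ are finite and simple, and each node has a feature $x_v$. We write $n=|V|$ and $\|G\|=|V|+|E|$. A graph class restricts only the underlying graphs, not their features. Double braces denote multisets.

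A *labeling* $\lambda$ gives nonzero labels to a target set $U\subseteq V$ and the label $0$ to all other nodes. The graph $G^\lambda$ has features $(x_v,\lambda(v))$.

**Rank.** For a node tuple $\bar a$, let $\mathrm{tp}_0(\bar a)$ record its equalities, adjacencies and features, and let
$$\mathrm{tp}_{j+1}(\bar a)=\big(\mathrm{tp}_j(\bar a),\ \{\!\{\mathrm{tp}_j(\bar a,v):v\in V\}\!\}\big).$$
We write $G\equiv_q G'$ if the empty tuple has the same $\mathrm{tp}_q$ in both graphs. This is equivalence in first-order logic with counting quantifiers at quantifier rank $q$.

A model has *rank $q$* if its output depends only on the $\equiv_q$ class of $G^\lambda$. A $T$-layer GNN on $G^\lambda$ with a readout has rank $T+1$. A *node-marking GNN*, which marks each node in turn and pools the $n$ results, has rank $T+2$. Running $T$ rounds of folklore $k$-WL has rank $k+T$.

**Tensor programs.** Our model of equivariant computation is a version of the tensor language of [9]. A tensor of order $k$ is a map from $V^k$ to a set of values containing $0$. A program starts from the feature, adjacency and equality tensors, and performs finitely many steps of two kinds.

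1. A *pointwise step* defines $X(\bar v)=f(X_1(\bar v_1),\dots,X_j(\bar v_j))$. Here $f$ is arbitrary, the $X_i$ are earlier tensors, and each $\bar v_i$ is a fixed selection of entries of $\bar v$.
2. An *aggregation step* defines $X(\bar v)$ as the multiset of nonzero values $X_1(\bar v,u)$ for $u\in V$. The empty multiset counts as $0$.

The output is a tensor of order $0$. The program may depend on $n$. Its *memory* on $G$ is the largest number of nonzero entries in any of its tensors. Deterministic message passing, subgraph and higher-order GNNs are tensor programs, as is GDGNN with vertical geodesics. By induction, a program with $q$ aggregation steps has rank $q$.

A *decoder* is a program that also reads $\lambda$ and the tensors of an *encoder*. Its memory counts only the tensors it creates.

**Sparse classes.** The $h$-subdivision of a graph replaces every edge by a path with $h$ inner nodes. A class $\mathcal C$ is *nowhere dense* if, for every $h\ge0$, the $h$-subdivision of some complete graph is not a subgraph of any member of $\mathcal C$.

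Given a linear order on $V$, a node $z$ is *weakly $j$-reachable* from $v$ if it is the least node on some $v$–$z$ path of length at most $j$. The weak coloring number $\mathrm{wcol}_j(G)$ is the minimum, over all orders, of the largest number of nodes weakly $j$-reachable from one node. It does not increase on taking subgraphs. A class has *bounded expansion* if every $\mathrm{wcol}_j$ is bounded on it [10].

We use three published results.

**Fact A** [10, 11]. *If $\mathcal C$ is nowhere dense, then $\mathrm{wcol}_j(G)=O(n^\delta)$ on $\mathcal C$ for all fixed $j$ and $\delta>0$.*

**Fact B** (uniform quasi-wideness [10, 11]). *If $\mathcal C$ is nowhere dense, then for every $\rho$ there is $s\ge1$ such that for every $m$ there is $N_0$ with the following property. For every $G\in\mathcal C$ and every set $W$ of at least $N_0$ nodes, there is a set $Z$ of at most $s$ nodes such that $m$ nodes of $W\setminus Z$ have pairwise distance greater than $\rho$ in $G-Z$.*

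**Fact C** (Grohe [12]). *If every graph $F$ of tree-depth at most $q$ has equally many feature-preserving homomorphisms to $G$ and to $G'$, then $G\equiv_qG'$.*

The only property of tree-depth we need is that such an $F$ has no path on $2^q$ nodes.

In running times, a feature or label occupies one word. As in implementations of 1-WL, nested colors are replaced by names from a dictionary shared by the graphs being compared. A lookup costs time proportional to the length of its key.

## 3 Geodesic Pinning Network

Fix $q\ge1$, and put $r=2^q-1$ and $\rho=(3^{q+1}-1)/2$. The construction has no other parameter.

### 3.1 Intuition and Overview

Consider a wheel with ten rim nodes, and two wheels with five rim nodes each that share their hub. GDGNN cannot separate these planar graphs, because they have the same 1-WL colors and the same geodesic statistics. A node-marking GNN separates them by finding a closed walk of length five that avoids the hub.

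The hub makes all distances small, which both hides the rim from geodesics and makes labeling expensive. But the geodesics also reveal the hub, since so many of them pass through it. We can therefore *pin* it: record which nodes are adjacent to it, delete it, and continue on the rest.

Grohe, Kreutzer and Siebertz [11] alternate local covers and deletions in this way to evaluate a fixed first-order formula. Their algorithm chooses node orders and shortest paths arbitrarily. Such choices do not affect a truth value. Our output describes the recursion tree itself, so they would give isomorphic graphs different representations. We need both steps to be equivariant while keeping the tree almost linear in size.

### 3.2 Equivariant Covers

Given a graph $H$, we build a cluster $C(w)$ for every node $w$, called its *center*. Start from $C(w)=\{w\}$ and apply the following *merging step* $q+1$ times.

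1. Form a graph $J$ on the centers. Distinct centers are adjacent in $J$ if their clusters *touch*, meaning that they intersect or are joined by an edge of $H$.
2. Split $J$ into layers. In each round, simultaneously remove all nodes whose current degree is at most twice the current average degree.
3. Simultaneously replace each $C(w)$ by its union with all $C(y)$ such that $y$ is a neighbor of $w$ in $J$ removed no later than $w$.

No ties are broken. At the end, every node of $C(w)$ is within distance $\rho$ of $w$ in $H[C(w)]$, and every ball of radius $r$ lies inside some cluster (Lemma 4).

### 3.3 Pair-wise Geodesic Sketch

Let $C$ be a cluster with center $w$. For $v\in C\setminus\{w\}$, let $P(v)$ be the set of neighbors of $v$ that are one step closer to $w$ in $H[C]$. This is the one-sided vertical geodesic of [1]. The *sketch of precision $j$* consists of the vectors
$$\mathbf g_{(w,w)}=\mathbf e_w,\qquad \mathbf g_{(w,v)}=\mathbf e_v+\Big\lfloor \frac1{|P(v)|}\sum_{u\in P(v)}\mathbf g_{(w,u)}\Big\rfloor_\theta,\qquad \theta=\frac1{2\rho j}.\tag{1}$$
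Here $\mathbf e_v\in\mathbb R^C$ is a unit vector, and $\lfloor\cdot\rfloor_\theta$ rounds each coordinate down to a multiple of $\theta$.

The support of $\mathbf g_{(w,v)}$ has size bounded in terms of $\rho$ and $j$. Still, it meets every set of at most $j$ nodes that cuts all geodesics from $v$ to $w$ (Lemma 7).

### 3.4 Task Specific Representation

**The pinning tree.** We call the vertices of the recursion tree *cells*. A cell $\tau$ has a cluster $C_\tau$ and an *arena* $A_\tau\subseteq C_\tau$. At the root, both equal $V$. A non-root cell of depth $j$ also has a center, a list of pins, and the sketch of precision $j$ on its cluster.

A cell with an empty arena is a leaf. Otherwise, construct the cover of $G[A_\tau]$. For each $w\in A_\tau$, set
$$S(\tau,w)=\{w\}\cup\Big(C(w)\cap\bigcup_{\pi}\operatorname{supp}\mathbf g^{\pi}_{(w_\pi,w)}\Big).\tag{2}$$
Here $\pi$ ranges over the non-root cells on the path from the root to $\tau$, including $\tau$, and $w_\pi$ and $\mathbf g^\pi$ are the center and sketch of $\pi$.

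For every ordering $u_1,\dots,u_t$ of $S(\tau,w)$ with $u_1=w$, give $\tau$ a child. It has center $w$, cluster $C(w)$, pins $u_1,\dots,u_t$, and arena $C(w)\setminus S(\tau,w)$. Arenas strictly shrink, so the tree is finite. It does not depend on $\lambda$.

**The encoder.** A node $v\in A_\tau$ is *interior* to a child $\sigma$ if its ball of radius $r$ in $G[A_\tau]$ lies in $C_\sigma$. If $v$ is interior to exactly $m$ children, set $\omega_\sigma(v)=1/m$ for those children and $\omega_\sigma(v)=0$ for the others. Since $m\ge1$, we have $\sum_\sigma\omega_\sigma(v)=1$.

Define records by $R_{\rm root}(v)=(x_v,\lambda(v))$ and, for a child $\sigma$ of $\tau$ with pins $u_1,\dots,u_t$,
$$R_\sigma(v)=\big(R_\tau(v),\ \omega_\sigma(v),\ (\mathbf 1[vu_i\in E])_{i\le t}\big),\qquad v\in C_\sigma .$$
Embeddings are pooled from the leaves to the root, whose pin list is empty:
$$\mathbf h^\lambda_\sigma=\Big((R_\sigma(u_i))_{i\le t},\ \{\!\{\mathbf h^\lambda_\pi:\pi\text{ a child of }\sigma\}\!\}\Big).\tag{3}$$
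The encoder builds the tree and evaluates (3) **once**, with $\lambda=0$.

**The decoder.** Given a labeling with target set $U$, call a cell *active* if it is the root or its cluster meets $U$. The decoder visits only the active cells and computes
$$\mathbf z_\sigma=\Big(\mathbf h^0_\sigma,\ (\lambda(u_i))_{i\le t},\ \{\!\{\mathbf z_\pi:\pi\text{ an active child of }\sigma\}\!\}\Big).\tag{4}$$
Its output is $\mathbf z(G,\lambda)=\mathbf z_{\rm root}$. Graph, node and link tasks correspond to $|U|=0$, $1$ and $2$. The same encoding also serves target sets of any other size.

### 3.5 Expressive Power of GPN

**Theorem 1.** *For all graphs $G,G'$ and labelings $\lambda,\lambda'$,*
$$G^\lambda\cong G'^{\lambda'}\ \Longrightarrow\ \mathbf z(G,\lambda)=\mathbf z(G',\lambda')\ \Longrightarrow\ G^\lambda\equiv_qG'^{\lambda'}.$$
*In particular, the output of every model of rank $q$ is a function of $\mathbf z(G,\lambda)$.*

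The proof is in Appendix A. It shows that $\mathbf z$ determines the homomorphism count of every pattern, of any size, that has no induced path on $2^q+1$ nodes.

**Complexity.** Sparsity is needed only for the cost. The algorithm does not need to know the class.

**Theorem 2.** *Fix $q$, $\epsilon>0$ and a nowhere dense class $\mathcal C$. On $G\in\mathcal C$, the encoder takes time $O(n^{1+\epsilon})$ and the decoder takes time $O((1+|U|)n^\epsilon)$. On $\mathcal C$, both can be written as tensor programs whose memory obeys the same bounds.*

*If $\mathcal C$ has bounded expansion, the tree has $O(n)$ cells, the encoder takes time $O(n\log n)$, and the decoder visits $O(1+|U|)$ cells.*

The proof is in Appendix B.

**Optimality.** Say that a pair $G_0,G_1$ *needs memory $S$* if every tensor program that distinguishes the two graphs has memory at least $S$ on one of them. The length of the program and the orders of its tensors are unrestricted. In the next theorem, the two graphs of each pair carry node features and have equal numbers of nodes and of edges.

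**Theorem 3.** *Let $\mathcal C$ be closed under subgraphs and not nowhere dense.*

*(a) For every $\epsilon>0$ there is $T$ such that arbitrarily large pairs in $\mathcal C$ are distinguished by a $T$-layer node-marking GNN but need memory $\|G_0\|^{2-\epsilon}$.*

*(b) For every $c$ there is $q$ such that arbitrarily large pairs in $\mathcal C$ satisfy $G_0\not\equiv_qG_1$ but need memory $\|G_0\|^c$.*

*Independently of $\mathcal C$:*

*(c) Arbitrarily large pairs of 4-regular $n$-node graphs are distinguished by a node-marking GNN with at most $2\log_2^2n$ layers but need memory $n^2/(32\log_2^4n)$.*

The proof is in Appendix C. The exponent in (a) is tight, since node marking itself uses memory $O(n\|G\|)$. Appendix C also derives the version for links: for $0<\epsilon<1$, an encoder of memory $\|G\|^{2-\epsilon}$ with a decoder of memory $\|G\|^{1-\epsilon}$ cannot match all fixed-depth labeled GNNs on the edges of graphs in $\mathcal C$.

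Theorems 2 and 3 give a dichotomy for tensor programs on subgraph-closed classes. Either every fixed rank can be matched in almost linear memory, or single-node labeling already requires nearly quadratic memory.

**Limitations.** The constants in Theorem 2 grow very quickly with $q$ and depend on $\mathcal C$. We report no experiments and make no claim about practical speed or learnability. The representation may be strictly finer than $\equiv_q$, so it does not decide that equivalence. Theorem 3 concerns tensor programs only. It does not cover algorithms that use node identifiers or contract arbitrary node sets into new nodes.

## 4 Related Works

**Efficient expressive GNNs.** The labeling trick was analyzed in [6] and underlies SEAL, distance encoding and ID-GNN [5, 7, 8]. GDGNN [1] and subgraph sketching [13] avoid repeated runs by retaining selected pair features. Neither guarantees the full power of labeling. PlanE [14] obtains complete invariants of planar graphs from a planar isomorphism algorithm. That approach is not available for general classes of bounded expansion, where isomorphism is as hard as on all graphs: subdivide each edge of an $n$-node graph $n$ times.

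**Logic on sparse graphs.** The closest earlier work is [11], which decides any fixed first-order sentence in almost linear time on nowhere dense classes. We take from it the alternation of covers and deletions, and the pairing argument of Lemma 8. Our merging step is related to the fraternal augmentations of [10]. Canonical choices in the associated deletion games were studied in [15].

Grohe and Schweikardt [16], and recently van Bergerem and Schweikardt [17], extend almost-linear evaluation to fixed expressions in restricted counting logics. Some restriction is needed for evaluation, since model checking with unrestricted counting terms is parameterized-intractable even on trees [16]. Our task is to compute one invariant that determines all counting formulas of a given rank, whatever their length. We know of no earlier algorithm for this task whose exponent is independent of $q$, even on all classes of bounded expansion. The new ingredients are the equivariant cover, the geodesic sketch, and their use to encode unboundedly many homomorphism counts at once.

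**Lower bounds from symmetry.** Appendix C uses a modular version of the Cai–Fürer–Immerman construction [18], with a bijection argument in the style of Hella [19]. Bounding orbit sizes by the size of a computation is standard for symmetric circuits [20]. See [21] for recent hardness results on invariant neural networks. Our ring construction arranges for one marked node to suffice, which gives the exponent 2 relative to the size of a sparse input.

## 5 Conclusions

On nowhere dense classes, one almost-linear equivariant pass can replace the repeated runs of any fixed-depth labeling method without losing distinguishing power. Geodesics make this possible by identifying, without arbitrary choices, the few nodes on which to condition. For tensor programs, no other subgraph-closed class admits such a replacement. We leave open whether the constants can be made practical, and whether the depth restriction can be removed on classes that exclude a minor.

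# Appendix

## A Proof of Theorem 1

**Lemma 4.** *After $i$ merging steps on any graph $H$:*

1. *Each $C(w)$ contains $w$, and all its nodes are within distance $\rho_i=(3^i-1)/2$ of $w$ in $H[C(w)]$.*
2. *Every path with at most $2^i$ nodes lies in a cluster.*

*After $q+1$ steps, every ball of radius $r$ lies in a cluster.*

*Proof.* Both statements hold for $i=0$. Suppose $C(y)$ is merged into $C(w)$. From $w$, we reach $C(y)$ in at most $\rho_i+1$ steps, then $y$ in at most $\rho_i$ steps, and then any node of $C(y)$ in at most $\rho_i$ more. This walk stays in the new cluster, and $3\rho_i+1=\rho_{i+1}$. This proves the first statement.

Any family of pairwise touching clusters lies in a single cluster after one step. Indeed, all of them are merged into a member whose center is removed in the latest layer.

A path with between two and $2^{i+1}$ nodes splits into two paths with at most $2^i$ nodes each. Clusters containing these two paths touch, which proves the second statement.

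After $q$ steps, each path of length at most $r$ starting at $v$ lies in a cluster. Hence the clusters containing $v$ cover its ball of radius $r$. They touch pairwise, so one more step puts the ball in a single cluster. ∎

Call a graph $F$ *short* if it has no induced path on $2^q+1$ nodes. Induced subgraphs of short graphs are short. Connected short graphs have diameter at most $r$, because shortest paths are induced.

Let $f=(f_y)_{y\in V(F)}$ be any real-valued functions of records. For a cell $\tau$, define
$$\hom_\tau(F,f)=\sum_{\varphi}\ \prod_{y\in V(F)}f_y\big(R_\tau(\varphi(y))\big),$$
where $\varphi$ ranges over the homomorphisms from $F$ to $G[A_\tau]$, ignoring features.

**Lemma 5.** *Let $\tau$ and $\tau'$ be cells of possibly different labeled graphs, with $\mathbf h^\lambda_\tau=\mathbf h^{\lambda'}_{\tau'}$. Then $\hom_\tau(F,f)=\hom_{\tau'}(F,f)$ for every short $F$ and every $f$.*

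*Proof.* We use induction on the height of $\tau$. If $\tau$ is a leaf, so is $\tau'$, and both arenas are empty.

Otherwise, since the count is multiplicative over components, we may assume that $F$ is connected and nonempty. Fix $y_0\in V(F)$ and insert the factor $1=\sum_\sigma\omega_\sigma(\varphi(y_0))$, where $\sigma$ ranges over the children of $\tau$. The image of $\varphi$ lies within distance $r$ of $\varphi(y_0)$ in $G[A_\tau]$. It therefore lies in $C_\sigma$ whenever $\omega_\sigma(\varphi(y_0))\ne0$.

For a child record $(R,\omega,a)$, put $\hat f_{y_0}(R,\omega,a)=\omega f_{y_0}(R)$, and put $\hat f_y(R,\omega,a)=f_y(R)$ for $y\ne y_0$. Then
$$\hom_\tau(F,f)=\sum_\sigma\ \sum_{\varphi:F\to G[C_\sigma]}\ \prod_y\hat f_y\big(R_\sigma(\varphi(y))\big).$$

Fix a child $\sigma$ with pins $u_1,\dots,u_t$. Classify $\varphi$ by the set $X$ of nodes mapped to pins, and by the map $\psi:X\to\{1,\dots,t\}$ with $\varphi(y)=u_{\psi(y)}$. All other nodes map into $A_\sigma$. The inner sum becomes
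$$\sum_{X,\psi}c_\sigma(X,\psi)\,\hom_\sigma(F-X,f^{X,\psi}),\tag{5}$$
where
$$c_\sigma(X,\psi)=\prod_{y\in X}\hat f_y\big(R_\sigma(u_{\psi(y)})\big)\prod_{yy'\in E(F[X])}\mathbf 1[u_{\psi(y)}u_{\psi(y')}\in E],$$
$$f^{X,\psi}_y(R,\omega,a)=\hat f_y(R,\omega,a)\prod_{y'\in X:\ yy'\in E(F)}a_{\psi(y')}.$$

The number $t$ and the coefficients $c_\sigma$ are determined by the pin records, which are part of $\mathbf h^\lambda_\sigma$. The functions $f^{X,\psi}$ do not depend on the graph. By induction, (5) is determined by $\mathbf h^\lambda_\sigma$. The children of $\tau$ and $\tau'$ have the same multiset of embeddings, so the totals agree. ∎

*Proof of Theorem 1.* Every step of the construction commutes with isomorphisms. An isomorphism $G^\lambda\to G'^{\lambda'}$ therefore induces an isomorphism of the pinning trees that preserves records, labels and active cells. This proves the first implication.

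For the second, we claim that $\mathbf z_\sigma$ determines $\mathbf h^\lambda_\sigma$ at every active cell. The record of a node $v$ depends on $\lambda$ only through $\lambda(v)$. Every pin at or below a cell lies in that cell's cluster. Hence $\mathbf h^\lambda_\pi=\mathbf h^0_\pi$ at every inactive cell $\pi$.

Given $\mathbf z_\sigma$, start from $\mathbf h^0_\sigma$ and insert the labels $\lambda(u_i)$ into its pin records. Then, for each active child $\pi$, replace one copy of $\mathbf h^0_\pi$ in its multiset by $\mathbf h^\lambda_\pi$. Both are determined by $\mathbf z_\pi$, the latter by induction. The result is $\mathbf h^\lambda_\sigma$, which proves the claim.

Equal outputs thus give equal labeled root embeddings. Apply Lemma 5 at the roots, with each $f_y$ the indicator of a prescribed feature and label. Every short pattern has equally many feature-preserving homomorphisms to $G^\lambda$ and to $G'^{\lambda'}$. Graphs of tree-depth at most $q$ are short, so Fact C completes the proof. ∎

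## B Complexity Analysis

Put $\kappa=\mathrm{wcol}_{3^q}(G)$. Every subgraph $H$ of $G$ has at most $\kappa|V(H)|$ edges.

### B.1 Overlap of the clusters

**Lemma 6.** *In the cover of any subgraph $H$ of $G$, each node belongs to $C(w)$ for at most $M=(5\kappa)^{2^{q+1}}$ centers $w$. Each merging step has at most $1+\log_2n$ layers.*

*Proof.* Let $M_i$ be the largest such number of centers after $i$ steps, so $M_0=1$. Fix an order witnessing $\mathrm{wcol}_{3^q}(H)\le\kappa$. This order is used only in the analysis.

Consider an edge $wy$ of the graph $J$ formed after $i\le q$ steps. There is a $w$–$y$ path in $C(w)\cup C(y)$ of length at most $2\rho_i+1\le3^q$. Its least node $z$ is weakly $3^q$-reachable from both ends. If $z\in C(y)$, orient the edge from $w$ to $y$. Otherwise $z\in C(w)$, and we orient it from $y$ to $w$.

Every out-degree is at most $\kappa M_i$. There are at most $\kappa$ choices for $z$, and at most $M_i$ centers whose cluster contains it. So every subgraph of $J$ has average degree at most $2\kappa M_i$. It follows that each center has at most $4\kappa M_i$ neighbors in its own or a later layer.

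Each old cluster is therefore used in at most $1+4\kappa M_i$ new clusters, and
$$M_{i+1}\le M_i(1+4\kappa M_i)\le5\kappa M_i^2.$$
This gives $5\kappa M_i\le(5\kappa)^{2^i}$, as required. Finally, at most half the nodes of a graph have more than twice the average degree, which bounds the number of layers. ∎

### B.2 Depth of the tree

**Lemma 7.** *In a sketch of precision $j$, each $\mathbf g_{(w,v)}$ has at most $2\rho j(\rho+1)$ nonzero coordinates. If a set $Z$ of at most $j$ nodes meets every geodesic from $v$ to $w$ in $H[C]$, then $Z$ meets the support of $\mathbf g_{(w,v)}$.*

*Proof.* Sample a geodesic from $v$ to $w$ by moving from the current node $u$ to a uniform element of $P(u)$. Let $\boldsymbol\mu_v(z)$ be the probability of visiting $z$. These vectors satisfy (1) without rounding. Each rounding loses at most $\theta$ per coordinate, so induction on the distance from $w$ gives
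$$\boldsymbol\mu_v(z)-\rho\theta\le\mathbf g_{(w,v)}(z)\le\boldsymbol\mu_v(z).$$
The coordinates of $\boldsymbol\mu_v$ sum to at most $\rho+1$, and every nonzero coordinate of the sketch is at least $\theta$. This proves the support bound.

If $Z$ meets every geodesic, some $z\in Z\cap C$ has $\boldsymbol\mu_v(z)\ge1/j$. Its coordinate in the sketch is at least $1/j-\rho\theta=1/(2j)>0$. ∎

**Lemma 8.** *On a nowhere dense class $\mathcal C$, the depth of the pinning tree is at most a constant $\ell=\ell(\mathcal C,q)$.*

*Proof.* Take $s$ from Fact B for the radius $\rho$, and take $N_0$ for $m=2s+2$. Suppose a branch has depth $s+N_0$. Write $w_i$, $C_i$ and $A_i$ for its center, cluster and arena at depth $i$. Then
$$C_1\supseteq A_1\supseteq C_2\supseteq A_2\supseteq\cdots.$$
The centers are distinct, since $w_i\in C_i\setminus A_i$.

Apply Fact B to the centers of depth at least $s$. We obtain a set $Z$ with $|Z|\le s$ and indices
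$$s\le i_1<j_1<i_2<j_2<\dots<i_{s+1}<j_{s+1}$$
whose centers have pairwise distance greater than $\rho$ in $G-Z$.

For each $k$, the geodesics from $w_{j_k}$ to $w_{i_k}$ in $G[C_{i_k}]$ have length at most $\rho$. All of them therefore meet $Z$. The sketch at depth $i_k$ has precision at least $s$. By Lemma 7, the support of its vector $\mathbf g_{(w_{i_k},w_{j_k})}$ contains a node $z_k\in Z\cap C_{i_k}$.

By (2), either $z_k\notin C_{j_k}$ or $z_k$ is pinned at depth $j_k$. In both cases $z_k\notin A_{j_k}$. For $k'>k$, however, $z_{k'}\in C_{i_{k'}}\subseteq A_{j_k}$. Thus $z_1,\dots,z_{s+1}$ are distinct elements of $Z$, a contradiction. ∎

### B.3 Proof of Theorem 2

Constants below depend only on $\mathcal C$ and $q$ until $\epsilon$ is used.

**Size.** By Lemmas 7 and 8, a cell has at most $t_0=1+2\rho\ell^2(\rho+1)$ pins. A node in the arena of a cell lies in the clusters of at most $Mt_0!$ of its children. So each node lies in the clusters of at most
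$$\Lambda=\sum_{j=0}^{\ell}(Mt_0!)^j=O(\kappa^{O(1)})$$
cells. Hence $\sum_\tau|C_\tau|\le n\Lambda$, which also bounds the number of non-root cells.

**Time.** Consider one arena.

- To construct $J$, list the pairs of clusters containing the same node or the two ends of an edge. This produces $O(\kappa M^2|A_\tau|)$ pairs.
- Sorting these pairs, computing the layers and merging take time $O(|A_\tau|\kappa^{O(1)}\log n)$.
- Distances, sketches and interior nodes require a constant number of message passing rounds per cluster. Each edge is incident to at most $2M$ clusters, and each sketch vector has bounded support. Its coordinates are bounded integer multiples of $\theta$.
- Equation (2) requires a constant number of lookups per center. Records have constant length, and (3) sorts the names of the children.

Summing over cells, the encoder takes time $O(n\kappa^{O(1)}\log n)$.

Store with each node the list of cells whose clusters contain it. The decoder then finds its at most $1+|U|\Lambda$ active cells directly, and evaluates (4) with a logarithmic overhead for sorting. Fact A, with $\delta$ sufficiently small, gives the stated bounds. For bounded expansion, $\kappa$ and $\Lambda$ are constants.

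**Tensor programs.** Address a cell by the concatenation of the pin lists on its branch. Addresses have bounded length. We use separate tensors for each of the finitely many sequences of pin-list lengths.

Every table above is indexed by an address and a bounded number of further nodes. For example, cluster membership is indexed by $(\tau,w,v)$, witnesses of touching by $(\tau,w,y,u,v)$, and sketch coordinates by $(\tau,v,z)$. Each table is obtained from earlier ones by joins and filters, which are pointwise steps, and by unions, counts and sums, which use aggregation. The layers take $O(\log n)$ repetitions.

In (2), the addresses of the ancestors are prefixes of the current address. A tuple $(\tau,u_1,\dots,u_t)$ is a child address exactly when the $u_i$ are distinct members of $S(\tau,u_1)$ and this set has size $t$. This is again a pointwise condition.

The nonzero entries of these tensors are the table entries already counted. The decoder first joins cluster membership with $\lambda$, producing at most $|U|\Lambda$ entries. All its later tensors are supported on addresses of active cells or their prefixes. This proves the memory bounds. ∎

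## C Proof of Theorem 3

Fix integers $d\ge5$ and $p\ge2$, and put $N=2d^2$. Let $B$ be the circular skip link graph on $\mathbb Z_N$ with arcs $i\to i+1$ and $i\to i+d$. Connectivity in $B$ always ignores directions.

For an assignment $\eta$ of values in $\mathbb Z_p$ to the arcs, let $\partial\eta(i)$ be the outgoing sum minus the incoming sum at $i$. A *circulation* is an assignment with $\partial\eta=0$. We write $\mathbf 1_i$ for the indicator of vertex $i$.

### C.1 Small arc sets

Call an arc set $Y$ *free* if $B-Y$ is connected. Any values on a free set extend to a circulation: close each of its arcs to a cycle through $B-Y$, and add the corresponding multiples of these cycles. Call an arc set *small* if it has no free subset of size $2d-1$.

For $0\le j<2d$, let $Q_j$ be the cycle formed by the path $jd,jd+1,\dots,jd+d$ and the arc $jd\to jd+d$. These cycles are arc-disjoint and cover all vertices. Consecutive ones share a vertex.

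**Lemma 9.** *If $Y$ is small, then some $Q_j$ avoids $Y$, and all $Q_j$ that avoid $Y$ lie in one component of $B-Y$.*

*Proof.* If every $Q_j$ meets $Y$, choose one arc of $Y$ in each. Removing the chosen arcs leaves each $Q_j$ connected, and hence leaves $B$ connected. This gives a free subset of size $2d$, a contradiction.

Suppose two cycles that avoid $Y$ lie in different components. Take an inclusion-minimal $Y'\subseteq Y$ that separates them. By minimality, every arc of $Y'$ joins their two components in $B-Y'$. Since $B$ is connected, there are no other components.

The skip arcs form $d$ disjoint cycles, one for each residue modulo $d$. Each of them shares a vertex with every $Q_j$, so it crosses the cut at least twice. Thus $|Y'|\ge2d$. But $Y'$ with one arc omitted is free, again a contradiction. ∎

Denote this component by $\mathrm{core}(Y)$. If $Y\subseteq Y'$ are both small, then $\mathrm{core}(Y')\subseteq\mathrm{core}(Y)$. A core is connected and contains a cycle, so none of its vertices has all four arcs in $Y$.

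### C.2 The hard pairs

For $b\in\{0,1\}$, call $\alpha:Y\to\mathbb Z_p$ *$b$-valid* if $\partial\alpha(i)=b\,\mathbf 1_0(i)$ at every vertex $i$ whose four arcs all lie in $Y$.

A *template* is a graph whose vertices $a$, called *types*, carry arc sets $Y_a$. It defines two graphs $G_0$ and $G_1$ as follows.

- The nodes of $G_b$ are the pairs $(a,\alpha)$ with $\alpha$ a $b$-valid assignment on $Y_a$. The feature of such a node is $a$.
- Nodes $(a,\alpha)$ and $(a',\alpha')$ are adjacent if $aa'$ is a template edge, the assignments agree on common arcs, and their union is $b$-valid.

For a node tuple $\bar v$, let $Y(\bar v)$ be the union of the arc sets of its types. Call $\bar v$ small if $Y(\bar v)$ is small. Write $\bar v+\eta$ for the result of adding the appropriate restriction of $\eta$ to each assignment in $\bar v$.

**Lemma 10.** *For every template, the pair $G_0,G_1$ needs memory $p^{2d-1}$.*

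*Proof.* Suppose a program has smaller memory on both graphs. Adding a circulation is an automorphism of each graph, and every tensor is invariant under automorphisms. A tuple that is not small records values on a free set of $2d-1$ arcs, so its orbit has at least $p^{2d-1}$ elements. Hence, on both graphs, every tensor vanishes on every tuple that is not small.

For a small tuple $\bar v$ of $G_0$, write $\bar v\approx\bar v'$ if
$$\bar v'=\bar v+\eta\quad\text{for some }\eta\text{ with }\partial\eta=\mathbf 1_0-\mathbf 1_y\text{ and }y\in\mathrm{core}(Y(\bar v)).$$
The four arcs of $y$ do not all lie in $Y(\bar v)$. So, on every subset of $Y(\bar v)$, adding $\eta$ is a bijection from $0$-valid to $1$-valid assignments. In particular, $\bar v'$ is a tuple of $G_1$ with the same features, equalities and adjacencies as $\bar v$.

We prove by induction on the program that $X^{G_0}(\bar v)=X^{G_1}(\bar v')$ whenever $\bar v\approx\bar v'$. We have just checked the input tensors. For a pointwise step, corresponding selections of entries are again related, because shrinking the arc set can only enlarge the core.

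For an aggregation step, consider the added node one type $a$ at a time, and put $Y'=Y(\bar v)\cup Y_a$. If $Y'$ is not small, this type contributes no nonzero value in either graph.

If $Y'$ is small, choose $y'\in\mathrm{core}(Y')\subseteq\mathrm{core}(Y(\bar v))$. Add to $\eta$ a unit flow along a path from $y$ to $y'$ in $B-Y(\bar v)$. The result $\eta'$ satisfies
$$\partial\eta'=\mathbf 1_0-\mathbf 1_{y'},\qquad \bar v+\eta'=\bar v'.$$
The map $u\mapsto u+\eta'$ is a bijection between the nodes of type $a$ in the two graphs, and $(\bar v,u)\approx(\bar v',u+\eta')$. By induction, this type contributes the same multiset in both graphs.

The empty tuples are related, by taking $\eta=0$ and $y=0$. So the outputs are equal. ∎

**Subdivisions.** Replace each template edge $aa'$ by a path with $h$ new types, each carrying $Y_a\cup Y_{a'}$. The nodes of each new type correspond to the edges of $G_b$ between types $a$ and $a'$. The new template therefore defines exactly the $h$-subdivisions of $G_0$ and $G_1$.

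If $\mathcal C$ is subgraph-closed and not nowhere dense, then for some $h$ it contains the $h$-subdivision of every graph. We use this $h$ in parts (a) and (b).

In both templates below, the arc sets of types and the unions along template edges have at most $2d-2$ arcs. They are thus small, and the bijection between $0$-valid and $1$-valid assignments shows that $G_0$ and $G_1$ have equal numbers of nodes and of edges.

### C.3 Parts (a) and (c)

Let the template be the cycle on $\mathbb Z_N$, with
$$Y_i=\{(i-1)\to i\}\ \cup\ \{(i-k)\to(i-k+d):1\le k\le d\}.$$
Each $Y_i$ has $d+1$ arcs, and every assignment on it is valid. Passing from $Y_i$ to $Y_{i+1}$ replaces the two arcs entering $i$ by the two arcs leaving $i$. The only vertex with all four arcs in $Y_i\cup Y_{i+1}$ is $i$. Hence $(i,\alpha)$ and $(i+1,\alpha')$ are adjacent exactly when they agree on common arcs and
$$\sum_e\alpha'(e)-\sum_e\alpha(e)=b\,\mathbf 1_0(i).\tag{6}$$
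Both graphs are $2p$-regular, with $Np^{d+1}$ nodes and $Np^{d+2}$ edges.

After subdivision, the template is a cycle of length $T=(h+1)N$. A GNN can start a flag at the marked node and, in each layer, move it to all neighbors of the next type. After $T$ layers, it tests whether the flag has returned.

In $G_0$, the flag returns to every node with the zero assignment. In $G_1$, it returns to no node, since by (6) one circuit changes the sum of the assignment by $1$ modulo $p$. So a $T$-layer node-marking GNN distinguishes the pair.

For (a), choose $d$ with $(2d-1)/(d+2)>2-\epsilon$ and let $p\to\infty$. The graphs have size $O(p^{d+2})$, so Lemma 10 gives the claim.

For (c), take $h=0$ and $p=2$, and let $d\to\infty$. Then $n=2d^2\cdot2^{d+1}$, so $d\le\log_2n$ and $T=2d^2\le2\log_2^2n$. Lemma 10 gives memory $2^{2d-1}=n^2/(32d^4)$.

### C.4 Part (b)

Let the template be $B$ itself, with $Y_i$ the four arcs at $i$, and subdivide it $h$ times. For fixed $d$ and $h$, the graphs have size $O(p^7)$.

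Consider the statement that one can choose a node of every type so that all template edges are present. Its quantifier rank $q$ is the number of types, which does not depend on $p$. It holds in $G_0$, by choosing the zero assignments.

In $G_1$, such a choice would give an assignment $\alpha$ on all arcs with $\partial\alpha=\mathbf 1_0$. This is impossible, because $\sum_i\partial\alpha(i)=0$. Thus $G_0\not\equiv_qG_1$. Choose $d$ with $2d-1>7c$, let $p\to\infty$, and apply Lemma 10. This completes the proof of Theorem 3. ∎

### C.5 Edge level tasks

Let $0<\epsilon<1$, and take the pairs from part (a) for $\epsilon/2$. A query on an ordered edge $(u,v)$ gives its ends the labels $1$ and $2$. In $G_0$, choose such an edge whose first end has the zero assignment. The flag test separates it from every ordered edge of $G_1$. An encoder and decoder that match this labeled GNN must therefore produce different multisets of edge outputs on the two graphs.

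Run the decoder on all ordered edges at once. To do so, add two indices $(u,v)$ to each of its tensors, with value $0$ when $uv$ is not an edge, and aggregate the outputs. This is a tensor program that distinguishes the pair.

If the encoder has memory at most $\|G_0\|^{2-\epsilon}$ and the decoder has memory at most $\|G_0\|^{1-\epsilon}$, this program has memory $O(\|G_0\|^{2-\epsilon})$. For large graphs this is below $\|G_0\|^{2-\epsilon/2}$, contradicting part (a). ∎
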